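# A Three-Term Stability Condition for H-Convex Sets of Forms, with Applications to Polynomial Inequality Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be the space of real forms of degree $2D$ in $n$ variables. We show that a subset of $H$ is $H$-convex if and only if it is closed and stable under two operations: subtraction of sums of squares, and one explicit three-term rule built from the products $ab, bc, ca$ of linear forms. For a set of norm at most one, $O(n\log(D/\varepsilon))$ rounds of the rule give the $H$-convex hull to within $\varepsilon$. For $n\ge2$ and small $\varepsilon$, no rule with a bounded number of terms has a better worst-case order. A solvability theorem follows in which the degree is never raised and at most three inequalities are used at a time. For quadratic forms in at least twelve variables, two at a time do not suffice, even in the limit.

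*Keywords:* H-convexity, solvability theorems, Farkas' lemma, S-procedure, sums of squares, global optimization.

*Mathematics Subject Classification:* 52A01, 90C26, 14P10.

## 1. Introduction

A dual characterization of solvability can be applied only when the sets occurring in it can be described. In the theory of Rubinov, Glover and Jeyakumar [16] these sets are $H$-convex hulls. When $H$ consists of the affine functions on a closed convex set, they show that the $H$-convex sets are, apart from a degenerate case, the closed convex sets which are *stable* under the addition of nonpositive functions [16, Proposition 5.10]. They point out that finding such a description for nonconvex systems is difficult.

Stability is an implication with one hypothesis: if $w\ge0$ and $h+w\in U$, then $h\in U$. We ask whether a condition of the same kind, with several hypotheses, describes $H$-convexity when $H$ is a space of polynomials. If it does, how many hypotheses are needed, and how often must the condition be applied?

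In this paper we answer these questions for the forms of degree $2D$ on $\mathbb R^n$. For quadratic forms the condition is
$$h+ab,\quad h+bc,\quad h+ca\in U\ \Longrightarrow\ h\in U,$$
where $a,b,c$ are linear forms with sum zero. In higher degree the three products are multiplied by $|x|^{2D-2}$. This condition, closedness, and stability under subtraction of sums of squares together characterize $H$-convexity. We determine the worst-case number of rounds up to a constant factor. We also determine the least possible number of terms when $n\geq2$: it is three for quadratic forms and, with a different rule, two in every higher even degree.

For quadratic inequalities this gives an iterated S-procedure. The consequences of one strictly feasible quadratic inequality are described by a single multiplier [13]. Extensions to two or three inequalities need additional hypotheses [14, 8]. We show that every consequence of any number of homogeneous quadratic inequalities is a limit of inequalities obtained by using three at a time. In dimension $n\ge12$ this fails for two at a time, even if *every* quadratic consequence of a pair may be used.

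Several related methods are known. Our rule is a disjunctive cut in the sense of Balas [4], and other disjunctive cuts for quadratic programs appear in [17]. Inference from a bounded number of inequalities is studied in [7, 9, 12]. Kojima and Tunçel [11] convexify quadratic systems by successive relaxation at fixed degree, with iteration bounds polynomial in $1/\varepsilon$ [10]. A single sum-of-squares identity can require degree at least of order $\varepsilon^{-1/2}$ [5]. The closest work is that of Ahmadi, Dash, Hua and Stellato [1], who keep the degree fixed by using separate identities on the pieces of a subdivision. Thus the idea of trading degree for case distinctions is not ours. To our knowledge, the characterization by one three-term rule, its optimal logarithmic depth, and the incompleteness of inference from two quadratic inequalities are new. Our bounds concern the depth of a derivation, and no claim is made about running time.

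Section 2 contains the definitions. In section 3 we characterize the $H$-convex hull, and in section 4 we derive the solvability theorems. Section 5 treats the least number of rounds and of terms, and section 6 treats inference from two quadratic inequalities. An application to global optimization and some open questions complete the paper.

## 2. H-convex Sets and Stability

Unless otherwise stated, $H$ is the space of real forms of degree $2D$ on $\mathbb R^n$, where $D\ge1$. We write $\Sigma\subseteq H$ for the cone of sums of squares of forms of degree $D$, and put
$$\mathbf e(x)=|x|^{2D},\qquad \varphi(x)=|x|^{2D-2}.$$
Inequalities between functions are pointwise. Linear forms carry the Euclidean inner product.

**Definition 2.1** (see [16]). The *$H$-convex hull* of $U\subseteq H$ is
$$\mathrm{co}_H\,U=\{h\in H:\ h\le\sup_{u\in U}u\}.$$
The set $U$ is *$H$-convex* if $U=\mathrm{co}_H\,U$. A function is *$H$-convex* if it is the supremum of a subset of $H$. The *support set* of a function $f$ is $\mathrm s(f)=\{h\in H:h\le f\}$.

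**Definition 2.2.** For $U\subseteq H$, let $TU$ be the set of all $h\in H$ for which there are linear forms $a,b,c$ with $a+b+c=0$ and
$$h+\varphi ab\in U,\qquad h+\varphi bc\in U,\qquad h+\varphi ca\in U. \tag{2.1}$$
The set $U$ is *$T$-stable* if $TU=U$, and *$\Sigma$-stable* if $U-\Sigma=U$. An application of $T$ is called a *round*.

Taking $a=b=c=0$ shows that $U\subseteq TU$. The operator $T$ is monotone, commutes with multiplication by positive numbers, and preserves $\Sigma$-stability.

Among any three real numbers, two have a nonnegative product. Hence $h$ is at most the maximum of the three forms in (2.1). It follows that every $H$-convex set is closed, $\Sigma$-stable and $T$-stable.

**Definition 2.3.** For $u\in H$, let $\|u\|$ be the least operator norm of a symmetric operator $A$ on $(\mathbb R^n)^{\otimes D}$ such that $u(x)=\langle Ax^{\otimes D},x^{\otimes D}\rangle$ for all $x$.

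This is a norm with $\|\mathbf e\|=1$. It dominates the maximum of $|u|$ on the unit sphere, and equals it when $D=1$.

## 3. Characterizations of the H-Convex Hull

**Theorem 3.1.** *Let $h\in\mathrm{co}_H\,U$, let $\|u-h\|\le M$ for all $u\in U$, and let $0<\varepsilon\le M$. Then*
$$h-\varepsilon\mathbf e\in T^t(U-\Sigma)\qquad\text{for all integers } t\ge 28\,n\log(10DM/\varepsilon).$$

**Theorem 3.2.** *For every $U\subseteq H$,*
$$\mathrm{co}_H\,U=\mathrm{cl}\bigcup_{t\ge0}T^t(U-\Sigma).$$
*In particular, $U$ is $H$-convex if and only if it is closed, $\Sigma$-stable and $T$-stable.*

Ordinary convexity is not assumed here. It follows from the other three conditions.

We need three lemmas. The first two turn the identity $\max_{|\ell|=1}\ell(x)^2=|x|^2$, which involves infinitely many forms, into a short sequence of rounds. Put $\kappa=\sqrt3/2$.

**Lemma 3.3.** *Let $V$ be $\Sigma$-stable, $h\in H$ and $\mu>0$. Let $y,z$ be orthonormal linear forms. Suppose that $h+\mu\varphi\ell^2\in V$ for every unit form $\ell\in\mathrm{span}(y,z)$. Then, for every $m\ge0$,*
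$$h+(1-\kappa^m)\mu\varphi\,(y^2+z^2)\in T^mV.$$

**Proof.** Put $h'=h+\mu\varphi(y^2+z^2)$. If $\ell$ is a unit form in the plane, then $y^2+z^2-\ell^2$ is the square of a unit form in the plane. Hence $h'-\mu\varphi\ell^2\in V$ for every such $\ell$.

For a quadratic form $q$ in $y,z$, let $\det q$ be the determinant of its matrix. We claim that
$$q\text{ positive definite},\quad \det q\ge\kappa^{2m}\quad\Longrightarrow\quad h'-\mu\varphi q\in T^mV. \tag{3.1}$$

If $m=0$, the larger eigenvalue of $q$ is at least one. So $q-\ell^2$ is a sum of squares for some unit $\ell$, and $\Sigma$-stability gives (3.1).

Assume (3.1) for $m$, and let $q$ be positive definite with $\det q\ge\kappa^{2m+2}$. Write $q=a^2+ab+b^2$ with $a,b\in\mathrm{span}(y,z)$, and put $c=-a-b$. Then
$$q-ab=a^2+b^2,\qquad q-bc=b^2+c^2,\qquad q-ca=c^2+a^2.$$
Let $\Delta$ be the determinant of $(a,b)$ with respect to $(y,z)$. The three forms above have determinant $\Delta^2$, whereas $\det q=\frac34\Delta^2$. Thus (3.1) for $m$ applies to each of them. Applying (2.1) with the linear forms $\sqrt\mu\,a,\sqrt\mu\,b,\sqrt\mu\,c$ gives $h'-\mu\varphi q\in T^{m+1}V$. This proves the claim.

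The lemma is the case $q=\kappa^m(y^2+z^2)$. □

**Lemma 3.4.** *Let $V$ be $\Sigma$-stable, $h\in H$, $\mu>0$ and $0<\eta<1$. Suppose that $h-\mu\varphi(|x|^2-\ell^2)\in V$ for every unit linear form $\ell$. Then $h-\eta\mu\mathbf e\in T^tV$ for all $t\ge14n\log(5/\eta)$.*

**Proof.** For $j\ge1$, let $m_j$ be the least integer with $\kappa^{m_j}\le2^{-j}\eta$. Define
$$\theta_0=1,\quad \theta_j=(1-\kappa^{m_j})\theta_{j-1},\qquad t_0=0,\quad t_j=2t_{j-1}+m_j.$$
For a space $L$ of linear forms, let $Q_L$ be the sum of the squares of an orthonormal basis. We prove the following by induction on $j$, for all $\Sigma$-stable $W$, all $g\in H$ and all $\nu>0$.

$(\ast)$ *If $1\le\dim L\le2^j$ and $g+\nu\varphi\ell^2\in W$ for all unit $\ell\in L$, then $g+\theta_j\nu\varphi Q_L\in T^{t_j}W$.*

If $\dim L=1$, this follows from $\Sigma$-stability. Otherwise write $L$ as an orthogonal sum of nonzero spaces $L_1,L_2$ of dimension at most $2^{j-1}$. Put $\nu'=(1-\kappa^{m_j})\nu$. By Lemma 3.3,
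$$g+\nu'\varphi(y^2+z^2)\in T^{m_j}W\qquad\text{for all unit } y\in L_1,\ z\in L_2.$$
For each fixed $z$, the induction hypothesis for $L_1$ gives
$$g+\theta_{j-1}\nu'\varphi Q_{L_1}+\nu'\varphi z^2\in T^{m_j+t_{j-1}}W.$$
This holds for all unit $z\in L_2$, so the induction hypothesis for $L_2$ gives $(\ast)$.

Now let $j=\lceil\log_2n\rceil$. Apply $(\ast)$ to the space of all linear forms, with $W=V$, $g=h-\mu\mathbf e$ and $\nu=\mu$. Since $\theta_j\ge1-\eta$, we obtain $h-\eta\mu\mathbf e\in T^{t_j}V$.

Finally, $1/\log(1/\kappa)<7$, so $m_i\le7\log(1/\eta)+5i+1$. As $2^j<2n$,
$$t_j=2^j\sum_{i=1}^j2^{-i}m_i\le2n\bigl(7\log(1/\eta)+11\bigr)\le14n\log(5/\eta).\qquad\square$$

The third lemma is a sum-of-squares counterpart of the quadratic estimate in [16, Lemma 3.19].

**Lemma 3.5.** *Let $w\in H$ with $\|w\|\le1$, let $0<\gamma\le1$, and let $v$ be a unit vector with $w(v)\ge-\gamma$. Put $\ell(x)=\langle v,x\rangle$. Then*
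$$w+2\gamma\mathbf e+\frac{2D}{\gamma}\,\varphi\,(|x|^2-\ell^2)\in\Sigma.$$

**Proof.** Let $A$ represent $w$ and have operator norm at most one. Put $\omega=v^{\otimes D}$. For $\xi=\alpha\omega+\zeta$ with $\zeta\perp\omega$,
$$\langle A\xi,\xi\rangle\ge-\gamma\alpha^2-2|\alpha||\zeta|-|\zeta|^2\ge-2\gamma\alpha^2-\frac2\gamma|\zeta|^2.$$
Hence $A+2\gamma\,\mathrm{Id}+\frac2\gamma(\mathrm{Id}-\omega\omega^T)$ is positive semidefinite, and
$$w+2\gamma\mathbf e+\tfrac2\gamma(\mathbf e-\ell^{2D})\in\Sigma.$$
Put $X=|x|^2$ and $Y=\ell^2$. Then $X$, $Y$ and $X-Y$ are sums of squares, and therefore so is each $X^j-Y^j$. Thus
$$D\varphi\,(X-Y)-(\mathbf e-\ell^{2D})=(X-Y)\sum_{j=0}^{D-1}X^{D-1-j}(X^j-Y^j)\in\Sigma.$$
The result follows by adding $2/\gamma$ times this form to the preceding one. □

**Proof of Theorem 3.1.** By scaling we may take $M=1$. Put $\gamma=\varepsilon/3$. For each unit vector $v$ there is $u\in U$ with $(u-h)(v)\ge-\gamma$. Lemma 3.5, applied to $u-h$, gives
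$$h-2\gamma\mathbf e-\frac{2D}\gamma\varphi(|x|^2-\ell^2)\in U-\Sigma\qquad\text{for every unit linear form }\ell.$$
Apply Lemma 3.4 with $\mu=2D/\gamma$ and $\eta=\gamma^2/(2D)$. It gives $h-3\gamma\mathbf e\in T^t(U-\Sigma)$ for $t\ge14n\log(90D/\varepsilon^2)$. This number is at most $28n\log(10D/\varepsilon)$. □

**Proof of Theorem 3.2.** The set $\mathrm{co}_H\,U$ contains $U$ and is closed, $\Sigma$-stable and $T$-stable. So it contains the right-hand side.

Conversely, let $h\in\mathrm{co}_H\,U$ and $\varepsilon>0$. The open sets $\{u>h-\varepsilon\mathbf e\}$, $u\in U$, cover the unit sphere. Hence $h-\varepsilon\mathbf e\in\mathrm{co}_H\,U'$ for a finite set $U'\subseteq U$. By Theorem 3.1, $h-2\varepsilon\mathbf e\in T^t(U-\Sigma)$ for some $t$. Now let $\varepsilon\to0$. □

The same rule applies to many other classes $H$, including the $C^2$ functions considered in [16, Section 6.5].

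**Proposition 3.6.** *Let $Z$ be a compact subset of the unit ball of $\mathbb R^n$. Let $H$ be any set of continuous functions on $Z$ which is closed under the addition of polynomials of degree at most two. Then $U\subseteq H$ is $H$-convex on $Z$ if and only if the following hold for every $h\in H$:*

(a) *if $h$ is a uniform limit of members of $U$, then $h\in U$;*

(b) *if $h\le u$ on $Z$ for some $u\in U$, then $h\in U$;*

(c) *if $h+ab,\ h+bc,\ h+ca\in U$ for affine functions $a,b,c$ with sum zero, then $h\in U$.*

**Proof.** Necessity is clear. Assume (a)–(c), and let $h\in H$ satisfy $h\le\sup U$ on $Z$. Fix $\varepsilon>0$. By compactness and uniform continuity there is $\mu>0$ such that, for each $z\in Z$, some $u\in U$ satisfies
$$u(x)\ge h(x)-\varepsilon-\mu|x-z|^2\qquad(x\in Z).$$

Write $\hat x=(1,x)$. Given a unit vector $v\in\mathbb R^{n+1}$, let $d(x)$ be the distance from $\hat x$ to the line $\mathbb Rv$, and let $z$ minimize $d$ on $Z$. Splitting $\hat x$ and $\hat z$ along $v$ and $v^\perp$ gives
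$$|x-z|\le|\hat x\wedge\hat z|\le\sqrt2\,(d(x)+d(z))\le2\sqrt2\,d(x).$$
By (b), $h-\varepsilon-8\mu(|\hat x|^2-\langle v,\hat x\rangle^2)\in U$ for every unit $v$.

The proofs of Lemmas 3.3 and 3.4 use only (2.1) and subtraction of squares. They therefore apply with $\varphi=1$ and linear forms in $\hat x$. We obtain $h-\varepsilon-8\eta\mu|\hat x|^2\in U$ for all $\eta\in(0,1)$. Hence $h\in U$ by (a). □

## 4. Solvability Theorems

We return to the space $H$ of forms. Let $I$ be an arbitrary index set. For $i\in I$, let $g_i=\sup U_i$, where $U_i\subseteq H$. When $g_i$ is itself a form, we take $U_i=\{g_i\}$. Put
$$G=\{0\}\cup\{\lambda u:\lambda>0,\ i\in I,\ u\in U_i\},\qquad K_t=T^t(G-\Sigma).$$

**Theorem 4.1.** *For an $H$-convex function $f$, the following statements are equivalent:*

(i) $(\forall i\in I)\ g_i(x)\le0\ \Longrightarrow\ f(x)\le0$;

(ii) $\mathrm s(f)\subseteq\mathrm{cl}\bigcup_tK_t$.

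*If $f\in H$, then* (ii) *is equivalent to $f\in\mathrm{cl}\bigcup_tK_t$.*

**Proof.** We argue as in [16, Theorem 4.1]. The function $\sup G$ is zero on the solution set of the system and $+\infty$ elsewhere. Thus (i) says that $f\le\sup G$, that is, $\mathrm s(f)\subseteq\mathrm{co}_H\,G$. If $f\in H$, this is equivalent to $f\in\mathrm{co}_H\,G$. Now apply Theorem 3.2. □

Each member of $K_0$ is a consequence of a single inequality. Each member of $K_{t+1}$ is a consequence of three members of $K_t$. All of them have degree $2D$.

**Theorem 4.2.** *Let $f$ and all the $g_i$ be forms of norm at most one.*

(a) *Let $\gamma,\varepsilon\in(0,1]$, and suppose that on the unit sphere*
$$(\forall i\in I)\ g_i(x)\le\gamma\ \Longrightarrow\ f(x)\le\varepsilon.$$
*Then $f-2\varepsilon\mathbf e\in K_t$ for all $t\ge28n\log\bigl(30D/(\gamma\varepsilon)\bigr)$.*

(b) *If $I$ is finite and statement* (i) *of Theorem 4.1 holds, there are constants $C,c>0$, depending on $f$ and the system, such that $f-C\exp(-ct)\,\mathbf e\in K_t$ for all sufficiently large $t$.*

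**Proof.** (a) Put $U=\{0\}\cup\{g_i/\gamma:i\in I\}$ and $h=f-\varepsilon\mathbf e$. At a point of the sphere, either $h\le0$ or some $g_i/\gamma$ exceeds $1\ge h$. Hence $h\in\mathrm{co}_H\,U$. Apply Theorem 3.1 with $M=3/\gamma$.

(b) Put $f_+=\max(f,0)$ and $g_+=\max(0,\max_ig_i)$. These are continuous semialgebraic functions on the sphere, and $f_+$ vanishes wherever $g_+$ does. By the Łojasiewicz inequality [6, Corollary 2.6.7], $f_+^N\le C_0\,g_+$ there, for some $N\geq1$ and $C_0\ge1$. So (a) applies for every $\varepsilon\in(0,1]$ with $\gamma=\varepsilon^N/C_0$. The resulting number of rounds is an affine function of $\log(1/\varepsilon)$. □

**Example 4.3.** The solutions of $-x_ix_j\le0$ $(1\le i,j\le n)$ form the set $\mathbb R^n_+\cup(-\mathbb R^n_+)$. Hence a quadratic form $q$ is copositive if and only if $-q\in\mathrm{cl}\bigcup_tK_t$ for this system.

## 5. The Number of Rounds and the Number of Terms

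We now compare $T$ with the strongest rule having $k$ terms.

**Definition 5.1.** For $U\subseteq H$, let $C_kU$ be the closed convex hull of
$$\{h\in H:\ h\le\max(u_1,\dots,u_k)\text{ for some }u_1,\dots,u_k\in U\}.$$

Clearly $T^t(U-\Sigma)\subseteq C_3^{\,t+1}U$. The next result shows that the order $n\log(D/\varepsilon)$ in Theorem 3.1 cannot be improved for fixed $k$. This remains so although $C_k$ permits all valid $k$-term steps and all convex combinations.

**Theorem 5.2.** *Let $n,k\ge2$ and $0<\varepsilon\le2^{-10}$. Let $U$ consist of the forms $u_v(x)=\langle v,x\rangle^{2D}-\mathbf e(x)$ with $|v|=1$. Then $\|u_v\|\le1$ and $0\in\mathrm{co}_H\,U$. If $-\varepsilon\mathbf e\in C_k^{\,t}U$, then*
$$t\ \ge\ \frac{(n-1)\log\bigl(D/(4\varepsilon)\bigr)}{8\log k}.$$

**Proof.** The first two assertions are immediate. Let $\sigma$ be the uniform probability measure on the sphere. For $\beta>0$, put
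$$\Psi(h)=\int\exp(\beta h)\,d\sigma.$$
This function is continuous and convex. If $h\le\max_ju_j$, then $\Psi(h)\le\sum_j\Psi(u_j)$. Hence each application of $C_k$ multiplies the supremum of $\Psi$ by at most $k$.

Put $\rho=4\varepsilon/D$ and $r(x)=1-\langle v,x\rangle^2$. Under $\sigma$, the variable $r$ has density proportional to $r^{(n-3)/2}(1-r)^{-1/2}$ on $(0,1)$. The second factor is increasing, so $\sigma\{r\le\rho\}\le\rho^{(n-1)/2}$. At points of the sphere where $r>\rho$, we have $u_v\le\exp(-4\varepsilon)-1\le-2\varepsilon$. Therefore
$$\Psi(u_v)\le\rho^{(n-1)/2}+\exp(-2\beta\varepsilon).$$

Choose $\beta$ so that the two summands are equal. Then $\Psi(-\varepsilon\mathbf e)=\rho^{(n-1)/4}$, and so
$$\rho^{(n-1)/4}\le2k^t\rho^{(n-1)/2}.$$
Since $\rho\le2^{-8}$, this gives $k^t\ge\rho^{-(n-1)/8}$. □

**Theorem 5.3.** *Let $n\ge2$. The least $k$ for which $C_kU=U$ implies that $U$ is $H$-convex is three if $D=1$, and two if $D\ge2$.*

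**Proof.** By Theorem 3.2, $k=3$ always suffices.

Consider the half-space $U=\{h:\int h\,d\sigma\le0\}$. It contains forms that are arbitrarily large at any given nonzero point. Hence $\mathrm{co}_H\,U=H$, and $U$ is not $H$-convex. Clearly $C_1U=U$.

If $D=1$, then also $C_2U=U$. Indeed, Yuan's lemma [18] states that two quadratic forms with nonnegative maximum have a positive semidefinite convex combination. So $h\le\max(u_1,u_2)$ implies that $h$ lies below a convex combination of $u_1$ and $u_2$.

It remains to consider $D\ge2$ and $C_2U=U$, with $U\ne\emptyset,H$. The argument is dual to the usual extreme point argument for iterated closures (see [3]). The set $U$ is closed and convex. It is stable under subtraction of nonnegative forms, so it has interior points. It is therefore the intersection of its tangent half-spaces, that is, of the supporting half-spaces at boundary points where the supporting hyperplane is unique [15, Theorem 18.8].

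Let $\{u:y(u)\le y(h)\}$ be tangent at $h\in U$. The linear functional $y$ is nonnegative on nonnegative forms. Hence it is integration against a nonzero positive measure $\nu$ on the sphere.

Suppose that $\nu$ is not concentrated on a pair of antipodal points. Then some quadratic form is not $\nu$-almost everywhere constant. Subtracting a multiple of $|x|^2$ and scaling, we obtain a quadratic form $\tau$ with $|\tau|\le1$ on the sphere and
$$\int\tau\,d\nu=0<\int\tau^2\,d\nu.$$
Since $D\ge2$, there are $w_\pm\in H$ equal to $\pm\tau-\tau^2$ on the sphere. They satisfy $\max(w_+,w_-)\ge0$ and $y(w_\pm)<0$.

By tangency, $h+\lambda w_\pm\in\operatorname{int}U$ for some $\lambda>0$. Thus $h+\delta\mathbf e+\lambda w_\pm\in U$ for some $\delta>0$, and so $h+\delta\mathbf e\in C_2U=U$. This contradicts $y(\mathbf e)>0$.

Every tangent half-space therefore has the form $\{u:u(x)\le c\}$. An intersection of such sets is $H$-convex. □

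## 6. Inference from Two Quadratic Inequalities

For solvability theorems there is a stronger operation than $C_k$.

**Definition 6.1.** A form $h\in H$ is *inferred* from $u_1,\dots,u_k\in H$ if $h(x)\le0$ whenever all $u_j(x)\le0$.

By Theorem 4.1, repeated inference from three forms yields every consequence of a system of forms, up to a limit. If $D\ge2$, two forms suffice. Indeed, a nonempty closed set that is closed under inference from pairs is a convex cone satisfying $C_2U=U$, and Theorem 5.3 applies.

For $D=1$, the half-space used in Theorem 5.3 does not decide the matter, since inference from pairs is stronger than $C_2$. We now show that three forms are still needed. Throughout this section quadratic forms are identified with symmetric matrices, which carry the trace inner product.

**Theorem 6.2.** *Let $n\ge12$. There are quadratic forms $g_1,\dots,g_m,f$ on $\mathbb R^n$ and a closed convex cone $U$ of quadratic forms such that:*

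(i) $g_1(x)\le0,\dots,g_m(x)\le0\ \Longrightarrow\ f(x)\le0$;

(ii) *$U$ contains $g_1,\dots,g_m$ and every quadratic form inferred from two members of $U$;*

(iii) $f\notin U$.

We use the following known results.

* **The S-lemma** (see [13]). If a quadratic form $g$ takes a negative value and $g(x)\le0$ implies $v(x)\le0$, then $v=\lambda g-P$ with $\lambda\ge0$ and $P$ positive semidefinite.
* **The theorem of Au-Yeung and Poon** [2]. For $p\ge3$, the image of the unit sphere of $\mathbb C^p$ under three Hermitian forms is convex. By separation, three such forms with no definite real linear combination have a common nontrivial zero.

On $\mathbb R^{12}=\mathbb R^6\oplus\mathbb R^6$, put $J(x',x'')=|x'|^2-|x''|^2$. Let $\mathcal C$ be the algebraic manifold of orthogonal maps $E$ of $\mathbb R^6$ with $E^2=-\mathrm{Id}$.

Each $E=(E_1,E_2)\in\mathcal C\times\mathcal C$ acts as multiplication by $\sqrt{-1}$ and makes $\mathbb R^{12}$ a copy of $\mathbb C^6$. The form $J$ is Hermitian for this structure. The Hermitian part of a quadratic form $q$ is
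$$q^E(x)=\tfrac12\bigl(q(x)+q(Ex)\bigr).$$
The map $q\mapsto q^E$ is an orthogonal projection which fixes $J$ and $\mathrm{Id}$.

**Lemma 6.3.** *For every two-dimensional space $\Pi$ of quadratic forms on $\mathbb R^{12}$ there is $E\in\mathcal C\times\mathcal C$ such that $q^E\ne0$ for all nonzero $q\in\Pi$.*

**Proof.** For a unit vector $x\in\mathbb R^6$, the map $E_1\mapsto E_1x$ sends $\mathcal C$ onto the four-dimensional unit sphere of $x^\perp$. It is equivariant under the orthogonal group of $x^\perp$, so all its fibres have the same dimension.

Fix $q\ne0$, with diagonal blocks $A,C$ and off-diagonal block $B$. The equation $q^E=0$ means that
$$AE_1=-E_1A,\qquad BE_2=-E_1B,\qquad CE_2=-E_2C.$$
We claim that its solutions have codimension at least two in $\mathcal C\times\mathcal C$.

Suppose that $A\ne0$, and take a unit eigenvector $x$ of $A$ with eigenvalue $\lambda\ne0$. A solution $E_1$ interchanges the eigenspaces for $\lambda$ and $-\lambda$. If a solution exists, these spaces therefore have dimension at most three. Thus $E_1x$ is confined to a fixed sphere of dimension at most two, which proves the claim in this case. The case $C\ne0$ is the same.

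If $B\ne0$, choose $y$ with $|By|=1$. Then $E_1(By)=-BE_2y$ is determined by $E_2$, so the codimension is at least four.

The pairs $(q,E)$ with $q$ on the unit circle of $\Pi$ and $q^E=0$ therefore form a semialgebraic set of dimension at most $\dim(\mathcal C\times\mathcal C)-1$. Its projection cannot be all of $\mathcal C\times\mathcal C$. □

**Lemma 6.4.** *There is a neighbourhood $\mathcal N$ of $J$ with the following property. If $v,u_1,u_2$ are quadratic forms of trace zero and $v\in\mathcal N$, then there is $x\ne0$ with*
$$v(x)=0,\qquad u_1(x)\le0,\qquad u_2(x)\le0.$$

**Proof.** Suppose that there are counterexamples $(v_k,u_{1k},u_{2k})$ with $v_k\to J$. Subtracting multiples of $v_k$ from $u_{1k}$ and $u_{2k}$ does not change their values where $v_k=0$. We may therefore assume that they lie in a two-dimensional space $\Pi_k$ orthogonal to $\mathrm{Id}$ and $v_k$.

Along a subsequence, orthonormal bases $(q_{1k},q_{2k})$ of $\Pi_k$ converge to a basis $(q_1,q_2)$ of a space $\Pi$ orthogonal to $\mathrm{Id}$ and $J$. Choose $E$ for $\Pi$ by Lemma 6.3. The Hermitian forms $J,q_1^E,q_2^E$ are linearly independent and have trace zero. Hence every nontrivial linear combination of them takes both signs. This property persists under small perturbations of the three forms.

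Since $J$ is nondegenerate, the map $R\mapsto J\circ R$ is a submersion at the identity. So for large $k$ there are invertible maps $R_k\to\mathrm{Id}$ with $v_k\circ R_k=J$. For large $k$, the Hermitian forms
$$J,\qquad(q_{1k}\circ R_k)^E,\qquad(q_{2k}\circ R_k)^E$$
have no definite combination. By the theorem of Au-Yeung and Poon they have a common zero $z\ne0$.

Put $x_\theta=R_k(\cos\theta\,z+\sin\theta\,Ez)$. Then $x_\theta\neq0$ and $v_k(x_\theta)=0$ for all $\theta$. For each $q\in\Pi_k$, the function $q(x_\theta)$ is a linear combination of $\cos2\theta$ and $\sin2\theta$, because its constant term is $(q\circ R_k)^E(z)=0$.

Each of $u_{1k}(x_\theta)$ and $u_{2k}(x_\theta)$ is thus nonpositive on a closed half-circle of values of $2\theta$. Two closed half-circles meet, which is a contradiction. □

**Proof of Theorem 6.2.** First let $n=12$. For $0<\eta<1$, put $g=J+\eta|x|^2$ and
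$$Z=\{x:g(x)\le0\},\qquad U=\{u:\ u\le0\text{ on }Z,\ \operatorname{tr}u\le0\}.$$
This is a closed convex cone. Write $u^0$ for the traceless part of a form $u$.

Let $v$ be inferred from $u_1,u_2\in U$. Then $v\le0$ on $Z$, so $v=\lambda g-P$ by the S-lemma. Suppose that $\operatorname{tr}v>0$. Then $\lambda>0$ and $\operatorname{tr}P<12\eta\lambda$. Hence $v/\lambda$ is within $13\eta$ of $J$ in operator norm.

We fix $\eta$ so small that this forces $v^0/\lambda\in\mathcal N$. Lemma 6.4 then gives $x\ne0$ with $v^0(x)=0$ and $u_j^0(x)\le0$ for $j=1,2$. Since $\operatorname{tr}v>0\ge\operatorname{tr}u_j$, we have $v(x)>0$ and $u_j(x)\le0$. This contradicts the inference. Therefore $\operatorname{tr}v\le0$, and $v\in U$.

Now put $f=J+\frac\eta2|x|^2$. Its trace is positive, so $f\notin U$. Let $x$ be a unit vector with $f(x)\ge0$. Choose a positive semidefinite $P$ with $P(x)=0$ and $\operatorname{tr}P=12\eta$. Then $g-P\in U$ and $(g-P)(x)>0$. By compactness, there are $g_1,\dots,g_m\in U$ such that at least one of them is positive at each unit vector with $f\ge0$. This gives (i).

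For $n>12$, regard the same forms as forms on $\mathbb R^n$. Use the cone of all forms whose restriction to $\mathbb R^{12}$ lies in $U$. An inference remains valid on restriction to a subspace, so (i)–(iii) continue to hold. □

## 7. An Application to Global Optimization

Consider the problem
$$\text{(P)}\qquad\max f(x)\quad\text{subject to}\quad|x|\le R,\quad g_i(x)\le0,\ i\in I,$$
where $f$ and the $g_i$ are polynomials of degree at most $2D$ on $\mathbb R^n$. For such a polynomial $p$, write $\tilde p(x_0,x)=x_0^{2D}p(x/x_0)$.

Form the sets $K_t$ of section 4, in $n+1$ variables, from the forms $\tilde g_i$ together with
$$(|x|^2-R^2x_0^2)\,(x_0^2+|x|^2)^{D-1}.$$

**Corollary 7.1.** *A feasible point $\bar x$ is a global maximizer of* (P) *if and only if*
$$\tilde f-f(\bar x)\,x_0^{2D}\in\mathrm{cl}\bigcup_tK_t.$$
*If $I$ is finite and $\bar x$ is a global maximizer, the distance from this form to $K_t$ tends to zero at least geometrically, at a rate depending on* (P).

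**Proof.** The additional inequality excludes nonzero points with $x_0=0$. For $x_0\ne0$, the form $\tilde p$ has the sign of $p(x/x_0)$. So optimality of $\bar x$ is statement (i) of Theorem 4.1 for the homogenized system. After scaling the forms, the rate follows from Theorem 4.2(b). □

No convexity assumption or constraint qualification is required.

## 8. Conclusion and Open Questions

For forms of even degree, the $H$-convex hull in the solvability theory of [16] has an explicit description: subtract sums of squares, iterate (2.1), and take the closure. The worst-case number of rounds has the best possible order among rules with boundedly many terms. For quadratic forms the number of terms is also best possible. Several questions remain.

1. What is the least dimension in which inference from two quadratic inequalities is incomplete? Theorem 6.2 shows that it is at most twelve.
2. For $D\ge2$, Theorem 5.3 shows that two terms suffice but gives no rate. Does some two-term rule attain the order $n\log(D/\varepsilon)$?
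3. A derivation of depth $t$ may have $3^t$ leaves. For which inequality systems is there a derivation of polynomial size?
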